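# Convergence of Approximate Selections and Approximate Solutions of Parametric Quasi-Equilibrium Problems on Weakly Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the passage from approximate to exact solutions in real Banach spaces which need not be separable. We prove that every sub-lower semicontinuous mapping with nonempty weakly compact values on a paracompact space has a selection of Baire class two. For convex values, this selection is an iterated limit of continuous approximate selections. We then consider quasi-equilibrium problems on a weakly compact convex set, with a parameter in a metric space. The constraints are jointly weak-to-norm lower semicontinuous, with nonempty closed convex values and weakly closed fixed point sets. The equilibrium bifunction is jointly upper semicontinuous, quasi-convex in its second variable, and satisfies a limit condition which is automatic on norm compact sets. We prove that solutions exist and that two successive limits of continuous functions of the parameter always produce one. Both results are sharp. One limit is not enough in the plane, and every closed bounded convex set which is not weakly compact carries a solvable family of linear problems whose solution mapping is sub-lower semicontinuous and has no Borel selection. This yields characterizations of weak compactness and reflexivity.

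**Keywords** Quasi-equilibrium problem · Sub-lower semicontinuity · Approximate selection · Baire class · Weak compactness

**Mathematics Subject Classification** 47J20 · 49J53 · 54C65 · 54H05 · 46B10

## 1 Introduction

The equilibrium problem [1,2] places optimization problems, variational inequalities and noncooperative games in one framework. When the constraint set depends on the unknown, one obtains the quasi-equilibrium problem, whose study goes back to [3]. The classical existence theorems require the constraint mapping to be lower semicontinuous and to have a closed graph. Cubiotti [4] showed in finite dimension that the closed graph can be replaced by a closed set of fixed points. Under norm compactness, this was extended to separable Banach spaces by Castellani and Giuli [5] and to all Banach spaces by Alleche and Rădulescu [6].

Approximate solutions exist under weaker conditions, see [6,7]. In [6], they are obtained for sub-lower semicontinuous constraints. Among convex-valued mappings on paracompact spaces, these are exactly the mappings with continuous $\varepsilon$-selections for every $\varepsilon>0$, see [8,9]. They need not have continuous selections, and the known criteria for this require more, see [10–12]. The paper [6] ends by asking about the convergence of approximate solutions. For quasi-variational inequalities with a bounded pseudo-monotone operator and weakly Mosco-continuous constraints, weak cluster points of approximate solutions are solutions [13]. That argument uses the closed graph, which is the hypothesis removed in [4–6].

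Taken literally, the question of [6] has a negative answer, since its theorem on approximate solutions applies to problems without solutions (Example 2.1). There remains the question of whether exact selections and solutions can be reached by approximations which depend continuously on the data. We therefore introduce a parameter, and ask how many successive pointwise limits of continuous functions are needed to obtain an exact answer for every value of it. This number is the Baire class. Compactness alone does not bound it, because the convergent subsequence changes with the parameter.

We show that the answer is two. For selections, we assume only a paracompact domain, sub-lower semicontinuity and nonempty weakly compact values. No convexity, measurability or separability is needed. This is a counterpart of the theorems of Jayne and Rogers [14] and Srivatsa [15], which give selections of class one for upper semicontinuous mappings on metric spaces. For quasi-equilibrium problems, we work on a weakly compact convex set, under the hypotheses (H1)–(H4) of Sect. 4. On a norm compact set, these are the hypotheses of [6, Theorem 4.1], with the semicontinuity assumed jointly in the parameter. On a weakly compact set, we also require weak-to-norm lower semicontinuity, weakly closed fixed point sets and a limit condition of pseudo-monotone type. Existence of solutions is part of the conclusion.

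Every closed bounded convex set of dimension at least two then falls into one of two cases. If it is weakly compact, two limits always suffice and one does not. Otherwise, even transfinite iteration of sequential limits can fail. The latter also happens in the plane when the fixed point sets are not closed.

Our main tool is a parametric form of the Eberlein–Šmulian theorem. Measurable choices of convergent subsequences are well known in finite dimension [16], and the two limits contained in the Bolzano–Weierstrass theorem are known in computable analysis [17]. We have to deal with weak compactness, with nonseparable spaces, and with approximate solutions which cannot be chosen continuously. The proof combines the successive approximations of Kuratowski and Ryll-Nardzewski [18] with the idea behind the low basis theorem of Jockusch and Soare [19].

After the preliminaries, we prove this tool and the selection theorem in Sect. 3. In Sect. 4, we apply it to inner approximations of the quasi-equilibrium problem. Section 5 contains the counterexamples and the characterization of weak compactness.

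## 2 Notations and Preliminaries

Throughout, $E$ is a real Banach space, $T$ is a metric space and $\mathbb N=\{1,2,\dots\}$. Paracompact spaces are Hausdorff. Subsets of $E$ carry the norm topology unless otherwise stated. We write $C_w$ for a set $C\subset E$ with the weak topology, and $\rightharpoonup$ for weak convergence.

Given $A:C\rightrightarrows C$ and $\Phi:C\times C\to\mathbb R$, the *quasi-equilibrium problem* is

$$\text{find } x\in A(x)\text{ such that }\Phi(x,y)\ge 0\quad\forall y\in A(x).\tag{QEP}$$

We put $\operatorname{fix}(A)=\{x\in C:x\in A(x)\}$.

For $F:X\rightrightarrows E$, let $F_\varepsilon(x)=\{y\in E:d(y,F(x))<\varepsilon\}$. A selection of $F_\varepsilon$ is called an *$\varepsilon$-selection* of $F$. The mapping $F$ is *sub-lower semicontinuous* iff, for all $x\in X$ and $\varepsilon>0$, some point of $F(x)$ belongs to $F_\varepsilon(x')$ for all $x'$ near $x$.

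In [6], an $\varepsilon$-solution of (QEP) is a point $x\in\operatorname{cl}(\operatorname{fix}(A_\varepsilon\cap C))$ such that $\Phi(x,\cdot)\ge0$ on $A_\varepsilon(x)\cap C$. Such points need not approach a solution.

*Example 2.1* Let $C=[-1,1]^2$ and $\Phi=0$. Put $A(0)=\{(1,0)\}$. For $x=(x_1,x_2)\neq0$, let $A(x)$ be the segment from $0$ to $(1,0)$ if $x_2\ne0$, and the segment from $0$ to $(1,|x_1|)$ if $x_2=0$. Then $A$ is sub-lower semicontinuous: use the point $(1,0)$ at the origin and the point $0$ elsewhere. The hypotheses of [6, Theorem 5.1] hold, but $\operatorname{fix}(A)=\emptyset$.

A mapping $X\to E$ is of *class one* iff it is a pointwise norm limit of a sequence of continuous mappings. It is of *class two* iff it is such a limit of mappings of class one, and so on through the countable ordinals. All these mappings are Borel. By Baire's theorem, a mapping of class one from a nonempty compact metric space to $\mathbb R^n$ has a point of continuity.

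We use the Michael selection theorem [20] in the following form. If $X$ is paracompact and $F:X\rightrightarrows E$ is lower semicontinuous with nonempty closed convex values, then a continuous selection passes through every point of the graph of $F$. We also need the following form of [6, Theorem 4.1]. The set $\operatorname{fix}(A)$ in it is nonempty by the theorems of Michael and Schauder.

**Theorem 2.1** *Let $K\subset E$ be nonempty, compact and convex. Suppose that:*

1. *$A:K\rightrightarrows K$ is lower semicontinuous with nonempty closed convex values;*
2. *$\operatorname{fix}(A)$ is closed, and $\Phi(x,x)=0$ on it;*
3. *the restriction of $\Phi$ to $\operatorname{fix}(A)\times K$ is upper semicontinuous, and quasi-convex in its second variable.*

*Then* (QEP) *has a solution.*

The next two notions allow us to work without separability. A mapping $h$ from $T$ to an arbitrary set is called *elementary* iff $T$ is a countable union of closed sets on each of which the restriction of $h$ is locally constant. By the pasting lemma, these closed sets may be taken increasing. A property of $t\in T$ is elementary iff its truth value is an elementary mapping.

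A mapping $Z:T\rightrightarrows E$ is called *discretely upper semicontinuous* iff its values are finite and nonempty, and every $t$ has a neighborhood on which $Z(t')\subset Z(t)$. In this case, $\{t:Z(t)\cap V\neq\emptyset\}$ is closed for every subset $V$ of $E$.

**Lemma 2.1** *The following assertions hold.*

1. *Any function of finitely many elementary mappings is elementary. If $\nu:T\to\mathbb N$ and $h_1,h_2,\dots$ are elementary, then so is $t\mapsto h_{\nu(t)}(t)$.*
2. *If every $t$ has at least one property in a given sequence of elementary properties, then the index of the first such property is elementary.*
3. *If $h$ is elementary and a closed set $H_a\subset T$ is given for each value $a$ of $h$, then the property $t\in H_{h(t)}$ is elementary.*
4. *A discretely upper semicontinuous mapping is elementary, as a mapping into the finite subsets of $E$.*
5. *If $C\subset E$ is convex and $h:T\to C$ is elementary, then there are continuous $h_k:T\to C$ such that, for each $t$, $h_k(t)=h(t)$ for all large $k$.*

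*Proof* For (1), intersect the closed sets involved, noting that the level sets of a locally constant function on a closed set are closed. In (2), each level set of the first index is an $F_\sigma$ set by (1).

For (3), consider a closed set on which $h$ is locally constant. The property defines a closed subset of it, whose relative complement is an $F_\sigma$ set.

For (4), the sets $\{t:\operatorname{card}Z(t)\ge r\}$ are closed. Hence $\{t:\operatorname{card}Z(t)=r\}$ is an $F_\sigma$ set, and $Z$ is locally constant on it.

For (5), extend $h$ from each of the increasing closed sets by the Dugundji extension theorem [21]. □

## 3 Convergence of Approximate Selections: A Subsequence Approach

We first extract convergent subsequences for all values of the parameter at once. The compactness assumption is made separately at each $t$.

**Theorem 3.1** *Let $Z_n:T\rightrightarrows E$, $n\in\mathbb N$, be discretely upper semicontinuous, and suppose that $\bigcup_nZ_n(t)$ is relatively weakly compact for each $t$. Then there are $s:T\to E$ and elementary mappings $x_m,u_m:T\to E$ such that, for every $t$:*

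1. *$x_m(t)\in\bigcup_{n\ge m}Z_n(t)$ and $x_m(t)\rightharpoonup s(t)$;*
2. *$u_m(t)\in\operatorname{conv}\bigcup_{n\ge m}Z_n(t)$ and $\|u_m(t)-s(t)\|\to0$.*

*In particular, $s$ is of class two.*

*Proof* *Step 1: balls and separating sets.* Fix a well-ordering of $E$. Let $z_{n,q}(t)$ be the $q$th element of $Z_n(t)$, or its last element if it has fewer than $q$. These mappings are elementary by Lemma 2.1.

Enumerate as $(c_r,\rho_r)_{r\in\mathbb N}$ all pairs formed by a finite rational linear combination of the mappings $z_{n,q}$ and a radius $2^{-k}$, $k\in\mathbb N$. Each $c_r$ is elementary, and the points $c_r(t)$ are dense in the closed linear span $Y(t)$ of $\bigcup_nZ_n(t)$.

For each $c\in E$, fix $J(c)\in E^*$ with $\|J(c)\|\le1$ and $\langle J(c),c\rangle=\|c\|$. Put $\varphi_l(t)=J(c_l(t))$. Then

$$\|y\|=\sup_l\langle\varphi_l(t),y\rangle\quad\forall y\in Y(t).\tag{1}$$

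Let $B_r(t)$ be the closed ball with center $c_r(t)$ and radius $\rho_r$. For $N\in\mathbb N$, put

$$V_{r,N}(t)=\Big\{y\in E:\max_{l\le N}\langle\varphi_l(t),y-c_r(t)\rangle\ge\rho_r+\frac1N\Big\}.$$

This set is weakly closed and disjoint from $B_r(t)$, and $t\mapsto V_{r,N}(t)$ is elementary.

*Step 2: avoiding each ball whenever possible.* Call a list $(N_1,\dots,N_r)$ in $\mathbb N\cup\{\infty\}$ *admissible at $t$* iff, for every $n$, there is $z\in Z_n(t)$ such that

$$z\in V_{j,N_j}(t)\quad\text{for all } j\le r\text{ with }N_j\le n.\tag{2}$$

If the sets $V_{j,N_j}(t)$ are replaced by fixed sets, this condition defines a closed subset of $T$. By Lemma 2.1(3), the admissibility of a given list is therefore an elementary property.

The empty list is admissible, and appending $\infty$ preserves admissibility. Define $N_r(t)$ recursively as the least $N\in\mathbb N\cup\{\infty\}$ for which $(N_1(t),\dots,N_{r-1}(t),N)$ is admissible at $t$. Define $N_r^m(t)$ by the same recursion, allowing only the entries $1,\dots,m,\infty$. Each $N_r^m$ is elementary, since it is determined by finitely many elementary properties. Moreover, $N_j^m(t)=N_j(t)$ for all $j\le r$ as soon as $m$ exceeds the finite numbers among $N_1(t),\dots,N_r(t)$.

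Fix $t$ and omit it from the notation. Since $Z_n$ is finite, there is $\zeta_n\in Z_n$ which satisfies (2) for all the lists $(N_1,\dots,N_r)$ simultaneously. Let $\Gamma$ be the set of weak cluster points of $(\zeta_n)$. It is a nonempty weakly closed subset of $Y$. We claim that

$$\Gamma\cap B_r\ne\emptyset\iff N_r=\infty.\tag{3}$$

If $N_r<\infty$, then $\zeta_n\in V_{r,N_r}$ for all large $n$, so $\Gamma$ misses $B_r$.

Suppose that $N_r=\infty$. For each $N\in\mathbb N$, there is $n(N)\ge N$ with $\zeta_{n(N)}\notin V_{r,N}$. Otherwise, the points $\zeta_n$ would show that $(N_1,\dots,N_{r-1},N)$ is admissible. A weak cluster point $y$ of $(\zeta_{n(N)})_N$ lies in $\Gamma$ and satisfies $\langle\varphi_l,y-c_r\rangle\le\rho_r$ for every $l$. By (1), $y\in B_r$. This proves (3).

*Step 3: choosing a cluster point.* Let $r_1$ be the least $r$ with $\rho_r=1/2$ and $N_r=\infty$. Given $r_k$, let $r_{k+1}$ be the least $r$ such that

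$$\rho_r=2^{-k-1},\qquad N_r=\infty,\qquad\|c_r-c_{r_k}\|\le2^{1-k}.$$

These indices exist by (3) and density. The sequence $(c_{r_k})$ converges in norm to a point $s=s(t)$. Since $d(c_{r_k},\Gamma)\le2^{-k}$, we have $s\in\Gamma$.

Define $r_k^m$ in the same way, using $N_r^m$ and only the indices $r\le m$. When no index is available, put $r_1^m=1$ or $r_{k+1}^m=r_k^m$, respectively. The mapping $y_m=c_{r_m^m}$ is elementary, being a function of $c_r$ and $N_r^m$ for $r\le m$.

For fixed $t$ and $k$, we have $r_k^m=r_k$ for all large $m$. For such $m\ge k$, both $y_m$ and $s$ are within $2^{2-k}$ of $c_{r_k}$. Hence $y_m(t)\to s(t)$ in norm for every $t$.

*Step 4: returning to the sets $Z_n$.* Fix $m$ and enumerate the triples $(j,n,q)$ with $j,n\ge m$. At each $t$, take the first triple for which

$$\max_{l\le m}\big|\langle\varphi_l(t),z_{n,q}(t)-y_j(t)\rangle\big|<\frac1m,$$

and put $x_m(t)=z_{n,q}(t)$. Such a triple exists because $y_j(t)\to s(t)\in\Gamma$. By Lemma 2.1, $x_m$ is elementary. For every $l$, we have $\langle\varphi_l(t),x_m(t)-s(t)\rangle\to0$. By (1) and weak compactness, $x_m(t)\rightharpoonup s(t)$.

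Finally, enumerate the pairs $(j,w)$, where $j\ge m$ and $w$ is a rational convex combination of mappings $z_{n,q}$ with $n\ge m$. Take the first pair with $\|w(t)-y_j(t)\|<1/m$, which exists by Mazur's theorem, and put $u_m(t)=w(t)$. Then $u_m$ is elementary and $u_m(t)\to s(t)$. By Lemma 2.1(5), $s$ is of class two. □

We can now pass from approximate selections to an exact one.

**Theorem 3.2** *Let $X$ be paracompact, and let $F:X\rightrightarrows E$ be sub-lower semicontinuous with nonempty weakly compact values. Then $F$ has a selection $f$ of class two.*

*If the values are also convex, then there are continuous $(1/m)$-selections $f_{m,k}$ of $F$ such that*

$$f(x)=\lim_{m\to\infty}\lim_{k\to\infty}f_{m,k}(x)\quad\forall x\in X.$$

*The limits are in norm, and each inner sequence is eventually constant.*

*Proof* For each $n$, sub-lower semicontinuity gives a locally finite partition of unity $(p_i)_{i\in I_n}$ and points $z_i\in E$ such that

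$$d(z_i,F(x))<\frac1n\quad\text{whenever } i\in I_n\text{ and }p_i(x)>0.$$

Take the index sets pairwise disjoint. The functions $p_i$ define a continuous mapping $p:X\to\prod_n\ell_1(I_n)$, whose image $T$ is metrizable.

The open sets $O_i=\{t\in T:t_i>0\}$, $i\in I_n$, cover $T$. Choose a locally finite closed cover $(T_i)_{i\in I_n}$ with $T_i\subset O_i$, and put

$$Z_n(t)=\{z_i:i\in I_n,\ t\in T_i\}.$$

Then $Z_n$ is discretely upper semicontinuous, and $Z_n(p(x))\subset F_{1/n}(x)$. Since these sets are finite and $F(x)$ is weakly compact, their union is relatively weakly compact by the Eberlein–Šmulian theorem.

Apply Theorem 3.1 and put $f=s\circ p$. This mapping is of class two. The point $f(x)$ is a weak limit of points whose distance to $F(x)$ tends to zero, so $f(x)\in F(x)$.

Suppose now that the values are convex, and put

$$R_m(t)=\operatorname{conv}\{z_i:i\in I_n,\ n\ge m,\ t\in O_i\}.$$

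The mapping $R_m$ has open fibers, $u_m$ is a selection of it, and $R_m(p(x))\subset F_{1/m}(x)$.

Let $(H_{m,k})_k$ be increasing closed sets covering $T$ on which $u_m$ is locally constant. Fix $m$ and $k$. Each $t$ has an open neighborhood $U_t$ such that $u_m(t)\in R_m(t')$ for $t'\in U_t$, and $u_m=u_m(t)$ on $U_t\cap H_{m,k}$. If $t\notin H_{m,k}$, we take this intersection empty.

Glue the constants $u_m(t)$ by a partition of unity subordinate to $(U_t)$. We obtain a continuous selection $h_{m,k}$ of $R_m$ which equals $u_m$ on $H_{m,k}$. The mappings $f_{m,k}=h_{m,k}\circ p$ have the required properties. □

*Remark 3.1* In the convex case, one limit suffices almost everywhere. Given a finite Borel measure $\mu$ on $X$, choose $k(m)$ so that the complement of $p^{-1}(H_{m,k(m)})$ has measure less than $2^{-m}$. By the Borel–Cantelli lemma, the continuous approximate selections $f_{m,k(m)}$ converge to $f$ $\mu$-almost everywhere.

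## 4 Convergence of Approximate Solutions of the Quasi-Equilibrium Problem: An Inner Approximation Approach

Let $C\subset E$ be nonempty, closed, bounded and convex. We consider $A:T\times C\rightrightarrows C$ and $\Phi:T\times C\times C\to\mathbb R$, and denote by $(\mathrm{QEP}_t)$ the problem with data $A_t=A(t,\cdot)$ and $\Phi_t=\Phi(t,\cdot,\cdot)$. A *solution of the family* is a mapping $s:T\to C$ such that $s(t)$ solves $(\mathrm{QEP}_t)$ for every $t$.

Put $W=\{(t,x):x\in A(t,x)\}$. Our hypotheses are the following.

- **(H1)** $A$ has nonempty closed convex values and is lower semicontinuous from $T\times C_w$ to the norm topology.
- **(H2)** For each $t$, the set $\operatorname{fix}(A_t)$ is weakly closed.
- **(H3)** The restriction of $\Phi$ to $W\times C$ is upper semicontinuous for the norm topology. For $(t,x)\in W$, the function $\Phi_t(x,\cdot)$ is quasi-convex and vanishes at $x$.
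- **(H4)** For each $t$, the following holds. Let $x_k\rightharpoonup x$ in $\operatorname{fix}(A_t)$, and let $D\subset C$ be a convex set containing $x$. If every $y\in D$ is a norm limit of points $y_k\in C$ with $\Phi_t(x_k,y_k)\ge0$, then $\Phi_t(x,\cdot)\ge0$ on $D$.

Neither the graph of $A$ nor the set $W$ is assumed to be closed. Condition (H4) covers the usual ways of passing to the limit.

**Proposition 4.1** *Condition* (H4) *holds if, for each $t$, one of the following is satisfied:*

1. *$\Phi_t$ is sequentially upper semicontinuous on $\operatorname{fix}(A_t)_w\times C$, which follows from* (H3) *when $C$ is norm compact;*
2. *$\Phi_t$ vanishes on the diagonal of $C$, is pseudo-monotone, upper hemicontinuous in its first variable, explicitly quasi-convex in its second variable, and sequentially lower semicontinuous on $C\times C_w$;*
3. *$\Phi_t(x,y)=\langle Lx,y-x\rangle$, where $L:C\to E^*$ is bounded and pseudo-monotone in the sense of Brezis.*

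The terms in (2) are those of [6]. Pseudo-monotonicity means that $\Phi_t(x,y)\ge0$ implies $\Phi_t(y,x)\le0$, and upper hemicontinuity is upper semicontinuity on segments. A quasi-convex function is explicitly quasi-convex iff the quasi-convexity inequality is strict inside each segment whose endpoint values differ. The condition in (3), from [22], means that $x_k\rightharpoonup x$ and $\limsup\langle Lx_k,x_k-x\rangle\le0$ imply $\langle Lx,x-y\rangle\le\liminf\langle Lx_k,x_k-y\rangle$ for all $y\in C$.

*Proof* Case (1) is immediate.

In case (2), we have $\Phi_t(y_k,x_k)\le0$, and hence $\Phi_t(y,x)\le0$ for all $y\in D$. Fix $y\in D$ and let $z=x+\lambda(y-x)$ with $0<\lambda<1$. If $\Phi_t(z,y)<0$, then $\Phi_t(z,x)\le0$ and explicit quasi-convexity give $\Phi_t(z,z)<0$, which is false. Thus $\Phi_t(z,y)\ge0$, and we let $\lambda\to0$.

In case (3), boundedness gives $\limsup\langle Lx_k,x_k-y\rangle\le0$ for every $y\in D$. We apply this first to $y=x$ and then to an arbitrary $y\in D$. □

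We approximate the constraints from inside by continuous mappings, a classical device for lower semicontinuous mappings [20,23]. In this section, a *continuous selection* means a selection of $A$ which is continuous from $T\times C_w$ to the norm topology.

For a nonempty finite set $G$ of continuous selections, put

$$A_G(t,x)=\operatorname{conv}\{g(t,x):g\in G\}.$$

The problem with data $A_G(t,\cdot)$ and $\Phi_t$ is called an *inner problem*, and its solution set is denoted by $S_G(t)$. Its solutions are feasible for $(\mathrm{QEP}_t)$, that is, $S_G(t)\subset\operatorname{fix}(A_t)$.

**Lemma 4.1** *Suppose that $C$ is weakly compact and that* (H1) *and* (H3) *hold. Then $S_G$ is upper semicontinuous with nonempty compact values, for the norm topology.*

*Proof* For fixed $t$, each set $g(t,C)$ is norm compact. So is the closed convex hull $K$ of their union over $g\in G$. The mapping $A_G(t,\cdot)$ is Hausdorff continuous from $K$ to the compact convex subsets of $K$. Theorem 2.1 gives $S_G(t)\ne\emptyset$.

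Let $t_j\to t$ and $x_j\in S_G(t_j)$, and write $x_j$ as a convex combination $\sum_g\lambda_{j,g}\,g(t_j,x_j)$. Along a subsequence, $x_j\rightharpoonup x$ and the coefficients converge. Hence $x_j\to x$ in norm and $x\in A_G(t,x)$. Every point of $A_G(t,x)$ is a norm limit of points of $A_G(t_j,x_j)$, so (H3) gives $x\in S_G(t)$. This proves both compactness and upper semicontinuity. □

If $C$ is not separable, countably many selections cannot in general fill the values of $A$. The next lemma shows that they can still detect every relevant violation of the equilibrium inequality.

**Lemma 4.2** *Suppose that $C$ is weakly compact and that* (H1)–(H4) *hold. Then there are locally finite closed covers $\mathcal H_n$ of $T$, and nonempty finite sets $G_{n,H}$ of continuous selections for $H\in\mathcal H_n$, with the following property. If*

$$n_k\to\infty,\qquad t\in H_k\in\mathcal H_{n_k},\qquad x_k\in S_{G_{n_k,H_k}}(t),\qquad x_k\rightharpoonup x,$$

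*then $x$ solves $(\mathrm{QEP}_t)$.*

*Proof* The space $T\times C_w$ is paracompact, so the Michael theorem applies to $A$. Let $\mathcal U_n$ be a locally finite cover of $T$ by nonempty open sets of diameter at most $1/n$, and let $\mathcal H_n$ consist of their closures. Put $\mathcal U=\bigcup_n\mathcal U_n$, and choose $t_U\in U$ for each $U\in\mathcal U$.

Set $\Psi_0=\Phi$ and $\Psi_q(t,x,y)=\|y-x\|-1/q$ for $q\ge1$. For $U\in\mathcal U$, $c\in C$, $j\ge1$ and $q\ge0$, choose a continuous selection $g=g[U,c,j,q]$, whenever one exists, such that

$$\Psi_q(t,x,g(t,x))<0\quad\text{for all }(t,x)\in W\text{ with }t\in U,\ \|x-c\|<1/j.$$

By induction on the cardinality of a finite set $\beta\subset\mathcal U$, choose a nonempty countable set $G_\beta$ of continuous selections and a countable set $D_\beta\subset C$ such that:

- $G_\gamma\subset G_\beta$ and $D_\gamma\subset D_\beta$ for $\gamma\subset\beta$;
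- $D_\beta$ is stable under rational convex combinations, and its closure contains $g(t_U,C)$ for all $g\in G_\beta$ and $U\in\beta$;
- $G_\beta$ contains every $g[U,c,j,q]$ with $U\in\beta$ and $c\in D_\beta$.

Since each $g(t_U,C)$ is norm compact, it suffices to enlarge the two sets alternately, countably many times.

Enumerate each $G_\beta$, allowing repetitions. A set $H\in\mathcal H_n$ is contained in only finitely many members of $\mathcal U_1\cup\dots\cup\mathcal U_n$. Let $G_{n,H}$ consist of the first $n$ terms of $G_\beta$, for all sets $\beta$ of such members, including $\beta=\emptyset$.

Fix $t$. Let $G(t)$ and $D(t)$ be the unions of the sets $G_\beta$ and $D_\beta$ over those $\beta$ all of whose members contain $t$. If $t\in H\in\mathcal H_n$, then $G_{n,H}\subset G(t)$. Conversely, each $g\in G(t)$ belongs to all these sets $G_{n,H}$ for large $n$, because $\operatorname{diam}H\le1/n$.

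The set $\operatorname{cl}D(t)$ is convex. It contains $g(t,x)$ for all $g\in G(t)$ and $x\in C$, since $g(t_U,x)\to g(t,x)$ as $U$ shrinks to $t$. We claim that, for $x\in\operatorname{fix}(A_t)\cap\operatorname{cl}D(t)$ and $q\ge0$,

$$\inf_{y\in A(t,x)}\Psi_q(t,x,y)<0\ \Longrightarrow\ \inf_{g\in G(t)}\Psi_q(t,x,g(t,x))<0.\tag{4}$$

Indeed, take $y\in A(t,x)$ with $\Psi_q(t,x,y)<0$, and a continuous selection $g_0$ with $g_0(t,x)=y$. By upper semicontinuity, there are $U\in\mathcal U$ containing $t$ and $j\ge1$ such that $\Psi_q(t',x',g_0(t',x'))<0$ whenever $(t',x')\in W$, $t'\in U$ and $\|x'-x\|<2/j$. Choose $c\in D(t)$ with $\|c-x\|<1/j$. Then $g[U,c,j,q]$ exists, belongs to $G(t)$, and gives (4).

Now let $x_k$ and $x$ be as in the statement. The points $x_k$ lie in $\operatorname{fix}(A_t)\cap\operatorname{cl}D(t)$, which is weakly closed by (H2). Hence so does $x$. Put

$$D=\operatorname{cl}\operatorname{conv}\{g(t,x):g\in G(t)\}.$$

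Applying (4) for all $q\ge1$, we get $x\in D$. Since $g(t,x_k)\to g(t,x)$ in norm for each $g\in G(t)$, the distance from any $y\in D$ to $A_{G_{n_k,H_k}}(t,x_k)$ tends to zero. By (H4), $\Phi_t(x,\cdot)\ge0$ on $D$. By (4) with $q=0$, this inequality holds on all of $A(t,x)$. □

We come to the main result of this section.

**Theorem 4.1** *Let $C$ be a nonempty weakly compact convex subset of a real Banach space, let $T$ be a metric space, and suppose that* (H1)–(H4) *hold. Then the family $(\mathrm{QEP}_t)$ has a solution $s$ of class two. More precisely:*

1. *there are continuous $f_{m,k}:T\to C$ with $s(t)=\lim_m\lim_kf_{m,k}(t)$ in norm for every $t$, each inner sequence being eventually constant;*
2. *there are elementary $x_m:T\to C$ such that, for every $t$, the point $x_m(t)$ is within $1/m$ of a solution of an inner problem at $t$, and $x_m(t)\rightharpoonup s(t)$.*

*If $C$ is norm compact, the convergence in* (2) *is in norm.*

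*Proof* For each $n$, take a locally finite cover $(Y_{n,i})_i$ of $C$ by nonempty closed sets of diameter at most $1/n$, and points $z_{n,i}\in Y_{n,i}$. With the notation of Lemma 4.2, put

$$S_n(t)=\bigcup_{H\in\mathcal H_n,\ t\in H}S_{G_{n,H}}(t),\qquad Z_n(t)=\{z_{n,i}:Y_{n,i}\cap S_n(t)\ne\emptyset\}.$$

Since $\mathcal H_n$ is a locally finite closed cover, Lemma 4.1 shows that $S_n$ is upper semicontinuous with nonempty compact values. The set $S_n(t)$ meets finitely many $Y_{n,i}$. The union of the others is closed, so it also misses $S_n(t')$ for $t'$ near $t$. Thus $Z_n$ is discretely upper semicontinuous.

All the sets $Z_n(t)$ lie in $C$, so Theorem 3.1 provides $s$, $x_m$ and $u_m$. For fixed $t$, there are $n_m\ge m$ and $x_m'\in S_{n_m}(t)$ with $\|x_m'-x_m(t)\|\le1/m$. Then $x_m'\rightharpoonup s(t)$, and $s(t)$ solves $(\mathrm{QEP}_t)$ by Lemma 4.2. This proves (2). Assertion (1) follows by applying Lemma 2.1(5) to $u_m$. □

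*Remark 4.1* When $T$ is a single point, Theorem 4.1 and Proposition 4.1 give an existence theorem on weakly compact sets which requires neither a closed graph nor separability. It combines pseudo-monotonicity, used in the fixed point approach of [6], with the closed fixed point set used in its selection approach.

## 5 Optimality of the Convergence Results

We show first that one limit is not enough, even for linear programs in two variables.

**Proposition 5.1** *Let $C\subset E$ be closed, bounded, convex and not contained in a line, and let $T=[0,1]$. Then there exist:*

1. *a sub-lower semicontinuous mapping $F:T\rightrightarrows C$, whose values are segments, with no selection of class one;*
2. *a family satisfying* (H1)–(H4)*, with a fixed linear objective and constraints independent of $x$, with no solution of class one.*

*In both cases, pointwise weak limits of continuous mappings do not suffice either.*

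*Proof* Identify a parallelogram in $C$ affinely with $[0,1]^2$, and extend its coordinates $u,v$ to continuous affine functions on $E$. The coordinates of a pointwise weak limit of continuous mappings are of class one, so it is enough to argue in the square.

(1) Choose pairwise disjoint Cantor sets $K_k\subset T$ such that every nondegenerate subinterval contains one of even index and one of odd index. Let $Q_k$ be a countable dense subset of $K_k$, and put

$$a=\sum_{k\text{ even}}2^{-k}\mathbf 1_{Q_k},\qquad b=\sum_{k\text{ odd}}2^{-k}\mathbf 1_{Q_k}.$$

Let $F(t)$ be the segment from $(0,a(t))$ to $(1,b(t))$. Each $t$ lies in at most one $K_k$, so at least one of $a,b$ is continuous at $t$. The corresponding endpoint shows that $F$ is sub-lower semicontinuous at $t$.

Suppose that $(u,v)$ is a selection of class one. For even $k$, we have $v=0$ on $K_k\setminus Q_k$ and $v=2^{-k}(1-u)$ on $Q_k$. Both sets are dense in $K_k$. Hence $u=1$ at a point of continuity of the restriction of $(u,v)$ to $K_k$. In the same way, $u=0$ at some point of $K_k$ for odd $k$. Therefore $u$ has no point of continuity in $T$, a contradiction.

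(2) Choose distinct points $t_k\in T$ such that those of even index and those of odd index are both dense. Define $a$ and $b$ as above, with $Q_k=\{t_k\}$. They are now upper semicontinuous, so

$$A(t)=\{(u,v)\in[0,1]^2:v\ge(1-u)a(t)+ub(t)\}$$

is lower semicontinuous. With $\Phi(x,y)=v(y)-v(x)$, the hypotheses (H1)–(H4) hold. The only solution at $t_k$ is $(1,0)$ for even $k$, and $(0,0)$ for odd $k$. Thus no solution of the family has a point of continuity. □

The remaining examples use two classical facts about $\mathcal N=\mathbb N^{\mathbb N}$. For $P\subset[0,1]\times\mathcal N$, write $P_t=\{z:(t,z)\in P\}$.

**Lemma 5.1** *There is a closed set $P\subset[0,1]\times\mathcal N$ with nonempty sections such that no selection of $t\mapsto P_t$ has a Borel first coordinate. For each countable ordinal $\alpha$, there is also a closed set $P$ whose sections are singletons and whose selection is not of class $\alpha$, where $\mathcal N$ is identified with the irrationals in $[0,1]$.*

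*Proof* There are disjoint coanalytic sets $B_1,B_2\subset[0,1]$ which no Borel set separates [24, Sect. 35]. Their complements are analytic, hence projections of closed sets $P^1,P^2\subset[0,1]\times\mathcal N$. Let $P$ consist of the pairs $(t,(i,z_1,z_2,\dots))$ with $i\in\{1,2\}$ and $(t,z)\in P^i$. Its sections are nonempty. The first coordinate of any selection equals $2$ on $B_1$ and $1$ on $B_2$, so it is not Borel.

For the second assertion, take complementary Borel sets $B_1,B_2$ of sufficiently high Borel class. The sets $P^i$ can then be chosen to project injectively [24, Theorem 13.7], and the same construction applies. □

We now show that weak compactness cannot be relaxed on any closed bounded convex set. Coding trees in nonreflexive spaces is an idea used by Kaufman [25] in the study of norm attaining functionals. Here we also arrange that, for each $\varepsilon>0$, one point is $\varepsilon$-close to all the solution sets.

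**Theorem 5.1** *Let $C\subset E$ be closed, bounded, convex and not weakly compact. Then there are a nonempty closed convex set $M\subset C$ and a Lipschitz mapping $t\mapsto\ell_t$ from $[0,1]$ to $E^*$ such that the sets*

$$F(t)=\{x\in M:\langle\ell_t,y-x\rangle\ge0\quad\forall y\in M\}$$

*have the following properties:*

1. *$F(t)$ is nonempty, closed and convex for every $t$;*
2. *$F$ has a constant $\varepsilon$-selection for every $\varepsilon>0$, and is therefore sub-lower semicontinuous;*
3. *$F$ has no Borel selection.*

*Proof* The weak* closure of $C$ in $E^{**}$ contains a point $x^{**}\notin E$. Choose $\varphi\in E^*$ with $x^{**}(\varphi)>1$. The set $\{y\in C:\varphi(y)\ge1\}$ is bounded, bounded away from zero, and not relatively weakly compact. Every such set contains a basic sequence $(y_i)$, see [26, Theorem 1.5.6]. Extend its coefficient functionals to $y_i^*\in E^*$.

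Each probability vector $\lambda\in\ell_1$ defines a point $\sum_i\lambda_iy_i\in C$. We check that closed sets of probability vectors give closed subsets of $C$. Suppose that $\sum_i\lambda_i^ky_i\to x$, and let $x=\sum_i\lambda_iy_i$ be the basis expansion. Then $\lambda_i^k\to\lambda_i$ for each $i$. Since $\varphi(y_i)\ge1$ and the tail projections are continuous,

$$0\le1-\sum_{i\le N}\lambda_i\le\varphi\Big(\sum_{i>N}\lambda_iy_i\Big)\longrightarrow0\quad(N\to\infty).$$

Thus $\lambda$ is a probability vector, and consequently $\lambda^k\to\lambda$ in $\ell_1$. This proves the assertion.

Relabel the vectors and functionals by the pairs $(n,\sigma)$, where $n\in\mathbb N$ and $\sigma$ is a finite, possibly empty, sequence in $\mathbb N$. Write $\sigma j$ for $\sigma$ followed by $j$, and $z|k$ for the first $k$ terms of $z\in\mathcal N$. Let $M$ correspond to the probability vectors satisfying

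$$\sum_j\lambda_{n,\sigma j}=2^{-n}\lambda_{n,\sigma}\quad\text{for all }(n,\sigma).\tag{5}$$

Then $M$ is closed and convex. For $n\in\mathbb N$ and $z\in\mathcal N$, it contains the point

$$x^{n,z}=(1-2^{-n})\sum_{k\ge0}2^{-nk}\,y_{n,z|k},$$

and

$$\|x^{n,z}-y_{n,\emptyset}\|\le2^{-n}\operatorname{diam}C.\tag{6}$$

Take the first set $P$ of Lemma 5.1. Let $w_\sigma(t)$ be the distance from $t$ to the set of those $t'$ for which some element of $P_{t'}$ extends $\sigma$. Put $w_\sigma=1$ if this set is empty. The functions $w_\sigma$ are $1$-Lipschitz with values in $[0,1]$. Since $P$ is closed,

$$z\in P_t\iff w_{z|k}(t)=0\text{ for all }k.\tag{7}$$

Choose $c_{n,\sigma}>0$ with $\sum c_{n,\sigma}\|y_{n,\sigma}^*\|\le1$, and define

$$\ell_t=\sum_{n,\sigma}c_{n,\sigma}\,w_\sigma(t)\,y_{n,\sigma}^*.$$

This mapping is Lipschitz. We have $\ell_t\ge0$ on $M$, and $\langle\ell_t,x^{n,z}\rangle=0$ for $z\in P_t$. Hence $F(t)=M\cap\ker\ell_t$, which gives (1). Assertion (2) follows from (6).

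Suppose that $f$ is a Borel selection of $F$. Its coefficients $\lambda_{n,\sigma}(t)$ are Borel functions. By (5), there is a least $n=n(t)$ with $\lambda_{n,\emptyset}(t)>0$. Again by (5), we can construct $z(t)\in\mathcal N$ term by term, always choosing the least integer which keeps $\lambda_{n,z(t)|k}(t)$ positive.

Since $\langle\ell_t,f(t)\rangle=0$, all the numbers $w_{z(t)|k}(t)$ vanish. By (7), $z(t)\in P_t$. The first coordinate of $z(t)$ is a Borel function of $t$, which contradicts the choice of $P$. □

Combining our results, we obtain the following characterization.

**Theorem 5.2** *Let $C$ be a nonempty closed bounded convex subset of a real Banach space $E$. The following assertions are equivalent:*

1. *$C$ is weakly compact;*
2. *every sub-lower semicontinuous mapping from a paracompact space to the nonempty closed convex subsets of $C$ has a selection of class two;*
3. *every such mapping defined on $[0,1]$ has a Borel selection;*
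4. *every family $(\mathrm{QEP}_t)$ on $C$ satisfying* (H1)–(H4) *has a solution of class two;*
5. *every such family with $T=[0,1]$, all of whose members are solvable, has a Borel solution.*

*If $C$ is not contained in a line, class two cannot be replaced by class one in* (2) *or* (4)*. The space $E$ is reflexive if and only if these assertions hold for its closed unit ball.*

*Proof* Theorems 3.2 and 4.1 show that (1) implies (2) and (4). These imply (3) and (5), respectively.

If (1) fails, the mapping $F$ of Theorem 5.1 contradicts (3). The data $A(t,x)=M$ and $\Phi_t(x,y)=\langle\ell_t,y-x\rangle$ satisfy (H1)–(H4), and contradict (5).

The statement on class one is Proposition 5.1. The last statement holds because $E$ is reflexive exactly when its closed unit ball is weakly compact. □

Closedness of the fixed point set was introduced in order to obtain existence. Our last result shows that it is also needed for the bound on the number of limits, even when existence and uniqueness are known.

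**Proposition 5.2** *Let $T=[0,1]$ and $C=[0,1]^2$. There is a family satisfying* (H1)*,* (H3) *and* (H4)*, all of whose members are solvable, which has no Borel solution. For each countable ordinal $\alpha$, there is also such a family whose members are uniquely solvable and whose solution is not of class $\alpha$.*

*Proof* Regard either set $P$ of Lemma 5.1 as a $G_\delta$ subset $\bigcap_kO_k$ of $[0,1]^2$, with $O_k$ open. The function $a=\sum_k2^{-k}(1-\mathbf 1_{O_k})$ is upper semicontinuous and vanishes exactly on $P$. Define

$$h(t,u,v)=\begin{cases}v/2,&\text{if }v>0,\\ a(t,u),&\text{if }v=0,\end{cases}\qquad A(t,(u,v))=\{u\}\times[h(t,u,v),1].$$

The function $h$ is upper semicontinuous, so $A$ satisfies (H1). The bifunction $\Phi((u,v),(u',v'))=v'-v$ satisfies (H3) and (H4).

A point $(u,v)$ solves $(\mathrm{QEP}_t)$ exactly when $v=h(t,u,v)$. The solution set is therefore $P_t\times\{0\}$, and Lemma 5.1 gives both assertions. □

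## 6 Conclusions

We have determined how many limits separate continuous approximations from exact answers in two settings suggested by [6]. For sub-lower semicontinuous mappings with nonempty weakly compact values on paracompact spaces, and for quasi-equilibrium problems satisfying (H1)–(H4) on weakly compact convex sets, two limits always suffice. Two are already needed in the plane. Without weak compactness in either setting, or without closed fixed point sets in the second, there may be no Borel answer at all.

The results have two limitations. The approximate solutions which converge in Theorem 4.1 come from inner problems, and they are not the $\varepsilon$-solutions defined in [6] by enlarging the constraints. Example 2.1 shows that the latter cannot converge to a solution under sub-lower semicontinuity alone. Also, our construction controls the dependence on the parameter, but it gives neither a numerical algorithm nor a rate of convergence. It would be useful to find verifiable conditions on the constraints, weaker than a closed graph, under which a single limit is enough.
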